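# A Necessary and Sufficient Weak Maximum Principle for Nonsmooth Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider optimal control problems with Lipschitz dynamics, cost and mixed inequality constraints, and with closed control and endpoint sets. No convexity and no constraint qualification are assumed. We prove that an admissible process is a weak minimizer if and only if every nearby state-control pair, whether or not it obeys the dynamics and the mixed constraints, satisfies a Lagrangian inequality with some approximate multiplier of the weak maximum principle. The multiplier depends on the pair, and its tolerance can be arbitrarily small but not zero. When the mixed constraints are uniformly regular, we deduce a necessary condition of arbitrary order with exact multipliers.

## I. INTRODUCTION

Mixed constraints arise whenever the available controls depend on the state. For nonsmooth constraints of this kind, de Pinho and Silva [1, Theorem 4.1] (see also [2]) state a weak maximum principle under two structural hypotheses: convexity of an extended velocity set, and regularity of the constraints with respect to the control.

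Later work relaxed these hypotheses. Clarke and de Pinho [3] dispensed with convexity and added the Weierstrass condition, assuming a bounded slope condition. Li and Ye [4] weakened the constraint qualification and obtained explicit multipliers for nonsmooth inequalities. For smooth constraints with no regularity, there are principles with measure multipliers [5], [6] and asymptotic principles [7]. All these conditions are of first order, and a process may satisfy them without being a minimizer.

This paper closes that gap. We drop both structural hypotheses of [1] and show that a minimizer has enough approximate multipliers to certify its optimality against every nearby competitor. The resulting condition is necessary and sufficient (Theorem 4.1). For uniformly regular constraints it gives an exact maximum principle, with an additional inequality that excludes processes accepted by [3] and [4] (Theorem 4.2).

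The model for this result is the theory of Levitin, Milyutin and Osmolovskii [8], continued by Ioffe [9]. The idea of maximizing the Lagrangian over approximate multipliers, and of comparing the maximum with a violation function, comes from [8]. As far as we know, that theory requires differentiable equality constraints and convex approximations of the other data. Here the dynamics are merely Lipschitz, the sets are merely closed, and the approximate multiplier rule involves no convex hull.

We study the problem

$$
(P)\quad
\begin{cases}
\text{Minimize } l(x(0),x(1))\ \text{ subject to}\\
\dot x(t)=f(t,x(t),w(t)) & \text{a.e. } t\in[0,1],\\
g(t,x(t),w(t))\le 0 & \text{a.e. } t\in[0,1],\\
w(t)\in W(t) & \text{a.e. } t\in[0,1],\\
(x(0),x(1))\in C.
\end{cases}
$$

Here $x\in W^{1,1}([0,1];\mathbb R^n)$, the control $w:[0,1]\to\mathbb R^k$ is measurable, and $g$ has $m$ components. The problem of [1] has $w=(u,v)$ and $W(t)=\mathbb R^{k_u}\times V(t)$.

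A pair satisfying all the constraints is an *admissible process*. An admissible process $\bar z=(\bar x,\bar w)$ is a *minimizer of radius* $\delta$ if it has the least cost among admissible processes with $\|x-\bar x\|_\infty\le\delta$ and $\|w-\bar w\|_\infty\le\delta$. It is a *weak minimizer* if this holds for some $\delta>0$.

## II. PRELIMINARIES

Inequalities, maxima and positive parts of vectors are taken componentwise. The closed unit ball is $B$, and $\|r\|_1=\sum_j\int_0^1|r_j|\,dt$. We write

$$\bar e=(\bar x(0),\bar x(1)),\qquad \bar f(t)=f(t,\bar z(t)),\qquad \bar g(t)=g(t,\bar z(t)),$$

$$T_\delta(t)=(\bar x(t)+\delta B)\times(\bar w(t)+\delta B),\qquad W_\delta(t)=W(t)\cap(\bar w(t)+\delta B).$$

The symbols $\partial$ and $N_A$ denote the limiting subdifferential and normal cone. We use the following facts from [10], [11].

* **(F1)** If $\varphi$ is Lipschitz and has a local minimum on a closed set $A$ at $z$, then $0\in\partial\varphi(z)+N_A(z)$. If $\psi$ is $K$-Lipschitz, then $\emptyset\ne\partial\psi(z)\subset KB$ and $\partial(\varphi+\psi)(z)\subset\partial\varphi(z)+\partial\psi(z)$. Both $\partial\varphi$ and $N_A$ have closed graphs.
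* **(F2)** Let $l$ be Lipschitz, $C$ closed, and $E=\{(e,c):e\in C,\ c\ge l(e)\}$. If $(\nu,-\lambda)\in N_E(e,c)$, then $\lambda\ge0$ and $\nu\in\lambda\partial l(e)+N_C(e)$.
* **(F3)** (Ekeland.) Let $I$ be lower semicontinuous and bounded below on a complete metric space $(X,\Delta)$, let $I(\xi_0)<\infty$, and let $\gamma>0$. Then some $\xi_1$ minimizes $I+\gamma\Delta(\cdot,\xi_1)$ and satisfies $I(\xi_1)+\gamma\Delta(\xi_1,\xi_0)\le I(\xi_0)$.

The unmaximized Hamiltonian is

$$H(t,z,p,r)=p\cdot f(t,z)+r\cdot g(t,z),\qquad z=(x,w),$$

and its subdifferentials are taken jointly in $z$.

Let $\lambda\ge0$, $p\in W^{1,1}$ and $r\in L^1$ with $r\le0$. We call $(\lambda,p,r)$ *$\tau$-stationary with error $\alpha$* if $\alpha\ge0$, $\|\alpha\|_1\le\tau$, and

$$\lambda+\|p\|_\infty+\|r\|_1=1,\tag{1}$$

$$(\dot p(t),0)\in\partial(-H)(t,z(t),p(t),r(t))+\{0\}\times N_{W(t)}(w(t))+\alpha(t)B\quad\text{a.e.},\tag{2}$$

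$$(p(0),-p(1))\in\lambda\partial l(e)+N_C(e)+\tau B.\tag{3}$$

Here $z=(y,w)$ is some measurable function with $w(t)\in W(t)$ and $\|z-\bar z\|_\infty\le\tau$, and $e$ is some point of $C$ with $|e-\bar e|\le\tau$.

## III. AUXILIARY RESULTS

We need an approximate multiplier rule for a problem $(S)$ which differs from $(P)$ only in its dynamics:

$$\dot x(t)=f_{\iota(t)}(t,x(t),w(t)).$$

The label $\iota:[0,1]\to\{0,1,2,\dots\}$ is an additional measurable control. The reference process has $\iota\equiv0$, and $H$ is formed with $f_0$. We assume the following for some $\delta>0$.

* **(A1)** The functions $f_i$ and $g$ are measurable in $t$. There are an integrable $L\ge1$ and a constant $L_g$ such that, on $T_\delta(t)$, each $f_i(t,\cdot)$ is $L(t)$-Lipschitz and bounded by $L(t)$, and $g(t,\cdot)$ is $L_g$-Lipschitz.
* **(A2)** The multifunction $W$ is measurable with closed values, $C$ is closed, and $l$ is Lipschitz near $\bar e$.

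A process is determined by $\xi=(x(0),w,\iota)$. The triples with $w(t)\in W(t)$ and $w-\bar w\in L^\infty$ form a complete space under the metric

$$\Delta(\xi,\xi')=|x(0)-x'(0)|+\|w-w'\|_\infty+\int_{\{\iota\ne\iota'\}}L\,dt.\tag{4}$$

**Proposition 3.1:** Assume A1 and A2, and let $\bar\xi=(\bar x(0),\bar w,0)$ be a local minimizer for $(S)$ in the metric $\Delta$. Then for every $\eta\in(0,\delta)$ there is an $\eta$-stationary triple whose error $\alpha$ also satisfies

$$p(t)\cdot\big(f_i(t,\bar z(t))-f_0(t,\bar z(t))\big)\le\alpha(t)\quad\text{for all } i,\ \text{a.e. }t.\tag{5}$$

The proof is in Section VII. For smooth data, approximate rules without regularity go back to Dubovitskii and Milyutin; see [5].

## IV. MAIN RESULT

### A. Hypotheses

Fix an admissible process $\bar z$ for $(P)$ and a number $\delta>0$.

* **(H1)** The functions $f$ and $g$ are measurable in $t$. There are an integrable $L\ge1$ and a constant $L_g$ such that, on $T_\delta(t)$, $f(t,\cdot)$ is $L(t)$-Lipschitz and $g(t,\cdot)$ is $L_g$-Lipschitz.
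* **(H2)** The data $W$, $C$ and $l$ satisfy A2.

If $g$ is only $L(t)$-Lipschitz, as in [1], then dividing it by $L(t)$ gives H1 without changing the problem.

### B. Weak maximum principle

For $0<\tau<\delta$, let $M_\tau$ be the set of $\tau$-stationary triples which, with their error $\alpha$, satisfy for a.e. $t$

$$r_j(t)=0\quad\text{whenever }\bar g_j(t)<-\tau,\tag{6}$$

$$p(t)\cdot\big(f(t,\bar x(t),w)-\bar f(t)\big)\le\alpha(t)\quad\text{whenever } w\in W_\delta(t),\ g(t,\bar x(t),w)\le-\tau.\tag{7}$$

Thus $M_\tau$ consists of the multipliers that satisfy the weak maximum principle and the Weierstrass condition up to the tolerance $\tau$.

For $s\le\delta$, an *$s$-test pair* consists of an arc $x\in W^{1,1}$ and a measurable $w$ such that

$$\|x-\bar x\|_\infty\le s,\qquad\|w-\bar w\|_\infty\le s,\qquad w(t)\in W(t)\ \text{a.e.},\qquad(x(0),x(1))\in C.$$

It need not satisfy the dynamics or the mixed constraints. For such a pair and a cost level $\kappa$, define

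$$\Phi_\tau(x,w;\kappa)=\sup_{(\lambda,p,r)\in M_\tau}\Big\{\lambda\big(l(x(0),x(1))-\kappa\big)+\int_0^1\big[p\cdot\dot x-H(t,x,w,p,r)\big]dt\Big\},$$

and define its *violation* by

$$\sigma(x,w;\kappa)=\max\Big\{\big(l(x(0),x(1))-\kappa\big)^+,\ \max_t\Big|\int_0^t\big(\dot x-f(\cdot,x,w)\big)\Big|,\ \max_j\|g_j(\cdot,x,w)^+\|_\infty\Big\}.$$

**Theorem 4.1:** Assume H1 and H2.

**(a)** Let $\bar z$ be a minimizer of radius $\delta$. Then there are $c_1,c_2,\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$, the set $M_\tau$ is nonempty and

$$c_1\tau\,\sigma(x,w;\kappa)\ \le\ \Phi_\tau(x,w;\kappa)\ \le\ c_2\,\sigma(x,w;\kappa)\tag{8}$$

for all $c_1\tau^2$-test pairs $(x,w)$ and all $\kappa\le l(\bar e)$. In particular, with $s=c_1\tau^2$,

$$\Phi_\tau(x,w;\kappa)>0\quad\text{for all $s$-test pairs and all }\kappa<l(\bar e).\tag{9}$$

**(b)** Conversely, if (9) holds for some $\tau\in(0,\delta)$ and $s\in(0,\delta]$, then $\bar z$ is a minimizer of radius $s$.

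The counterpart of the usual weak maximum principle is the assertion $M_\tau\ne\emptyset$. Part (b) is elementary. The substance of the theorem is the lower bound in (8), which holds however small the violation is compared with the distance from $(x,w)$ to $\bar z$.

Taking $\kappa=l(\bar e)$ shows in the same way that $\bar z$ is a strict weak minimizer if and only if, for sufficiently small $\delta$ and $\tau$, the function $\Phi_\tau$ is positive at all other test pairs near $\bar z$.

### C. Regular mixed constraints

Exact multipliers are available under the following tube version of the calibrated constraint qualification of [3].

* **(R)** There is $K_1>0$ with the following property for a.e. $t$. Let $z=(x,w)$ be interior to $T_\delta(t)$, with $w\in W(t)$. Let $\varrho\le0$, with $\varrho_j=0$ whenever $g_j(t,z)<-\delta$. Then
$$(a,\psi)\in\partial(-\varrho\cdot g)(t,z)+\{0\}\times N_{W(t)}(w)\ \Longrightarrow\ |\psi|\ge K_1|\varrho|.$$

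Under H1, hypothesis H4 of [1] implies R when its direction $h(t)$ lies in the space of the free control $u$.

Let $G(t,p)$ be the set of pairs $(a,\varrho)$ such that

$$\varrho\le0,\qquad\varrho\cdot\bar g(t)=0,\qquad(a,0)\in\partial(-H)(t,\bar z(t),p,\varrho)+\{0\}\times N_{W(t)}(\bar w(t)).$$

Call $(\ell,D,b)\in\mathbb R\times C([0,1];\mathbb R^n)\times L^\infty([0,1];\mathbb R^m)$ a *variation* if there are $s_i$-test pairs $z_i=(x_i,w_i)$, with $s_i\to0$, and numbers $\gamma_i>0$ such that:

* $\limsup_i\gamma_i^{-1}\big(l(x_i(0),x_i(1))-l(\bar e)\big)\le\ell$;
* $\gamma_i^{-1}\int_0^t\big(\dot x_i-f(\cdot,z_i)\big)\to D(t)$ uniformly in $t$;
* the functions $\gamma_i^{-1}g(\cdot,z_i)$ are bounded above by a common constant, and their upper limit is at most $b$ a.e.

The zero triple is always a variation. The scale $\gamma_i$ is arbitrary, and the choice $\gamma_i=s_i^q$ leads to a condition of order $q$.

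**Theorem 4.2:** Assume H1, H2 and R, and let $\bar z$ be a minimizer of radius $\delta$. For every variation $(\ell,D,b)$ there are $\lambda\ge0$, $p\in W^{1,1}$ and $r\in L^1$ such that

$$\lambda+\|p\|_\infty>0,\tag{10}$$

$$(\dot p(t),r(t))\in\operatorname{co}G(t,p(t))\quad\text{a.e.},\tag{11}$$

$$(p(0),-p(1))\in\lambda\partial l(\bar e)+N_C(\bar e).\tag{12}$$

For a.e. $t$, every $w\in W(t)$ with $|w-\bar w(t)|<\delta$ and $g(t,\bar x(t),w)\le0$ satisfies

$$p(t)\cdot f(t,\bar x(t),w)\le p(t)\cdot\bar f(t).\tag{13}$$

In addition,

$$\lambda\ell+p(1)\cdot D(1)-\int_0^1\big(\dot p\cdot D+r\cdot b\big)\,dt\ \ge\ 0.\tag{14}$$

Conditions (10)–(13) are of the type found in [3], [4]. The new conclusion is (14).

Inclusion (11) gives $r\le0$ and $r\cdot\bar g=0$. If $g(t,\cdot)$ is $C^1$, it also gives the inclusion $(-\dot p,\zeta)\in\operatorname{co}\partial H$ of [1], with $\zeta\in\operatorname{co}N_W(\bar w)$. For nonsmooth $g$, the convex hull in (11) acts on the multiplier as well. In that case we assert the joint inclusion with a single multiplier only in the approximate form (2).

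### D. Examples

*Example 1: the tolerance cannot be zero.* Minimize $x(1)$ subject to $\dot x=w-w^2$, $-w\le0$ and $x(0)=0$. The zero process is a minimizer of radius $1$, and R holds. Up to scaling, the only exact multiplier is $(\lambda,p,r)=(1,-1,-1)$. Its Lagrangian is

$$x(1)+\int_0^1(p\dot x-H)\,dt=-\int_0^1w^2\,dt.$$

Hence (9) fails for every $s$ if only exact multipliers are allowed.

*Example 2: condition (14) excludes extremals.* With $x,w\in\mathbb R^3$, minimize $x_3(1)$ subject to

$$\dot x=(w_1,\ w_2+10x_1^2,\ w_3),\qquad w_1^2+\max\{w_2,2w_2\}-w_3\le0,$$

$$x(0)=0,\qquad x_1(1)=x_2(1)=0.$$

Hypotheses H1, H2 and R hold at the zero process. Up to scaling, the solutions of (10)–(13) are $\lambda=1$, $r=-1$, $p=(0,p_2,-1)$, with constant $p_2\in[1,2]$. Thus the zero process passes the tests of [3] and [4].

Take $x=(\varepsilon\sin\pi t,0,0)$, $w=(\varepsilon\pi\cos\pi t,0,0)$ and $\gamma=\varepsilon^2\to0$. These pairs violate both the dynamics and the mixed constraint. They give the variation

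$$\ell=0,\qquad\dot D=(0,-10\sin^2\pi t,0),\qquad b=\pi^2\cos^2\pi t.$$

The left side of (14) equals $\pi^2/2-5p_2$, which is negative for every multiplier. Therefore the zero process is not a weak minimizer.

## V. PROOF OF THEOREM 4.2

**Step 1: Compactness.** Choose $\tau_i\to0$ with $s_i\le c_1\tau_i^2$. By (8), for large $i$ there is $(\lambda_i,p_i,r_i)\in M_{\tau_i}$, with error $\alpha_i$, such that

$$\lambda_i\big(l(x_i(0),x_i(1))-l(\bar e)\big)+\int_0^1\big[p_i\cdot(\dot x_i-f(t,z_i))-r_i\cdot g(t,z_i)\big]dt\ge-\gamma_i/i.\tag{15}$$

From (2), (6), F1 and R we obtain

$$K_1|r_i|\le L|p_i|+\alpha_i,\qquad|\dot p_i|\le L|p_i|+L_g|r_i|+\alpha_i.\tag{16}$$

Since $\|\alpha_i\|_1\to0$, the sequences $r_i$ and $\dot p_i$ are uniformly integrable. Along a subsequence, $\lambda_i\to\lambda$, $p_i\to p$ uniformly, $(\dot p_i,r_i)\to(\dot p,r)$ weakly in $L^1$, and $\alpha_i\to0$ a.e. If $\lambda=0$ and $p=0$, then (16) gives $\|r_i\|_1\to0$, contradicting (1). This proves (10).

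**Step 2: The first order conditions.** For a.e. $t$, the sequence $(\dot p_i(t),r_i(t))$ is bounded. By (2), (6) and F1, its cluster points lie in $G(t,p(t))$, which is compact by R. Mazur's lemma gives (11). Condition (12) follows from (3) and F1.

Passing to the limit in (7) proves (13) when $g(t,\bar x(t),w)<0$. Every other control considered in (13) is a limit of such controls. Otherwise it would minimize $\max_jg_j(t,\bar x(t),\cdot)$ locally on $W(t)$, with value zero. The chain rule would then give a nonzero $\varrho\le0$, supported on the active constraints, with

$$0\in\partial_w(-\varrho\cdot g)(t,\bar x(t),w)+N_{W(t)}(w).$$

Every partial subgradient of a Lipschitz function is a component of a full subgradient [10, Corollary 10.11], so this would contradict R.

**Step 3: The additional inequality.** Divide (15) by $\gamma_i$. After integration by parts, the term containing $p_i$ tends to $p(1)\cdot D(1)-\int\dot p\cdot D$. Moreover,

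$$-\int r_i\cdot\gamma_i^{-1}g(t,z_i)\le-\int r_i\cdot b+\int|r_i|\,\big|\big(\gamma_i^{-1}g(t,z_i)-b\big)^+\big|.$$

The last factor is uniformly bounded and tends to zero a.e. By uniform integrability, the last integral tends to zero. Taking upper limits gives (14). ∎

## VI. PROOF OF THE MAIN RESULT

We join the constraints of $(P)$ to perturbed constraints satisfied by the test pair, using a continuation parameter $\theta$, as in classical proofs of inverse function theorems. Minimality prevents $\theta$ from reaching zero. Stationarity with respect to $\theta$ then determines the sign of the Lagrangian.

**Step 1: Sufficiency and the upper bound.** For $(\lambda,p,r)\in M_\tau$, inclusion (2) gives $\|\dot p\|_1\le\sqrt n\,(\|L\|_1+L_g+\delta)$. Integration by parts now yields $\Phi_\tau\le c_2\sigma$. An admissible $s$-test pair of cost $\kappa<l(\bar e)$ would have $\sigma=0$, contradicting (9). This proves (b).

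If $\bar z$ is a minimizer of radius $\delta$, then $\sigma>0$ for all test pairs and all $\kappa<l(\bar e)$. So (8) implies (9). It remains to prove the lower bound in (8), which also shows that $M_\tau\ne\emptyset$.

**Step 2: Continuation.** Extend $f(t,\cdot)$ and $g(t,\cdot)$ by composing them with the projection onto $T_\delta(t)$. Take $\tau_0\le\frac12\min\{\delta,1\}$ such that $l$ is Lipschitz on $\bar e+2\tau_0B$, and extend $l$ from this ball in the same way.

Put $\rho=c_0\tau$ with $0<c_0\le1$. Below, $K$ denotes constants that depend only on the data and $\delta$. Only finitely many occur, and we choose $c_0$ so small that $K\rho\le\tau/4$ for each of them.

Fix a $\rho^2$-test pair $z^0=(x^0,w^0)$ and $\eta\in(0,\rho^2]$. Define

$$d=\dot x^0-f(\cdot,z^0),\qquad D(t)=\int_0^td,\qquad b=\max\{g(\cdot,z^0),-1\},\qquad l^0=l(x^0(0),x^0(1)).$$

Choose $\kappa'\in(l(\bar e)-\eta,\,l(\bar e))$ with $\kappa'\ne l^0$. Since $\bar z$ is admissible,

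$$\|D\|_\infty\le K\rho^2,\qquad b\le K\rho^2,\qquad|l^0-\kappa'|\le K\rho^2.\tag{17}$$

Let $v_1,v_2,\dots$ be measurable selections of $W_\delta$ whose values are dense in $W_\delta(t)$. Put $f_0=f$ and, for $i\ge1$,

$$f_i(t,x,w)=\begin{cases}f(t,x,v_i(t))&\text{if }g(t,\bar x(t),v_i(t))<-\tau/2,\\ f(t,x,w)&\text{otherwise.}\end{cases}$$

Consider the pairs $(\theta,\xi)$, with $\theta\ge0$ and $\xi=(x(0),w,\iota)$, such that

$$
\begin{gathered}
\dot x=f_\iota(t,x,w)+\theta d,\qquad g(t,x,w)\le\theta b,\qquad w\in W(t),\\
(x(0),x(1))\in C,\qquad l(x(0),x(1))\le\kappa'+\theta(l^0-\kappa').
\end{gathered}\tag{18}
$$

They form a complete space under the metric $\frac12|\theta-\theta'|+\Delta/\rho$. This space contains $(1,\xi^0)$, where $\xi^0=(x^0(0),w^0,0)$. By F3, there is a point $(\theta^1,\xi^1)$, with $\theta^1\le1$ and $\Delta(\xi^1,\xi^0)\le\rho$, which minimizes

$$\theta+\tfrac12|\theta-\theta^1|+\Delta(\xi,\xi^1)/\rho\tag{19}$$

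subject to (18). Write $\xi^1=(x^1(0),w^1,\iota^1)$ and $z^1=(x^1,w^1)$. We have $|f_i-f|\le2\delta L$ and

$$x^1(t)-x^0(t)=x^1(0)-x^0(0)+\int_0^t\big(f_{\iota^1}(\cdot,z^1)-f(\cdot,z^0)\big)+(\theta^1-1)D(t).$$

Gronwall's inequality and the bound on $\Delta$ give

$$\|z^1-\bar z\|_\infty\le K\rho,\qquad\int_{\{\iota^1\ne0\}}L\le\rho.\tag{20}$$

We claim that $\theta^1>0$. Suppose that $\theta^1=0$. Replace $w^1(t)$ by $v_{\iota^1(t)}(t)$ wherever the first case in the definition of $f_i$ applies. At those times the mixed constraints hold, because $L_g\|x^1-\bar x\|_\infty\le\tau/4$. The result is an admissible process for $(P)$ within the radius $\delta$, of cost at most $\kappa'<l(\bar e)$. This contradicts minimality.

**Step 3: Multipliers for the continuation problem.** Introduce states $\theta,R,Y$ with

$$\dot\theta=\dot R=0,\qquad\dot Y=L\,\mathbf 1_{\{\iota\ne\iota^1\}}.$$

Add the mixed constraint $|w-w^1(t)|-R\le0$ to (18), and take the cost

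$$\theta(1)+\tfrac12|\theta(1)-\theta^1|+\big(|x(0)-x^1(0)|+R(1)+Y(1)-Y(0)\big)/\rho.$$

In the endpoint constraint of (18), read $\theta$ as $\theta(1)$. By (19) and $\theta^1>0$, the process with states $(x^1,\theta^1,0,0)$ and controls $(w^1,\iota^1)$ is a local minimizer, even without the constraint $\theta\ge0$.

Adjoin its reference vector field as a new label $0$. The problem is then of type $(S)$ and satisfies A1 and A2 with larger bounds. Apply Proposition 3.1 with tolerance $\eta'$. Denote the multipliers by $\lambda_0$, $(p,p_\theta,p_R,p_Y)$ and $(r,r_0)$. The constants in the terms $O(\eta')$ below may depend on everything fixed so far.

The endpoint set is, up to free variables, an invertible affine image of the set $E$ in F2. By F2, the $(e,\theta(1))$-component of a normal to it has the form $(\nu,-\lambda(l^0-\kappa'))$, where $\lambda\ge0$ and $\nu\in\lambda\partial l(e)+N_C(e)$. Up to errors $O(\eta')$, measured in $L^1$ for derivatives, the additional costates therefore satisfy

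$$
\begin{aligned}
\dot p_\theta&=-(p\cdot d-r\cdot b),&p_\theta(0)&=0,&-p_\theta(1)&=\beta\lambda_0-\lambda(l^0-\kappa'),\\
\dot p_R&=r_0,&p_R(0)&=0,&-p_R(1)&=\lambda_0/\rho,
\end{aligned}
$$

and $p_Y\equiv-\lambda_0/\rho$, where $\beta\in[\frac12,\frac32]$. Integration gives the key relations

$$Q:=\lambda(l^0-\kappa')+\int_0^1(p\cdot d-r\cdot b)\,dt=\beta\lambda_0+O(\eta'),\tag{21}$$

$$\|r_0\|_1=\lambda_0/\rho+O(\eta').\tag{22}$$

Let $H$ again denote the Hamiltonian of $(P)$. By F1, the remaining conclusions imply

$$(\dot p,0)\in\partial(-H)(t,z,p,r)+\{0\}\times N_{W(t)}(w)+\big(|r_0|+2L|p|\mathbf 1_{\{\iota^1\ne0\}}+\alpha\big)B,\tag{23}$$

$$(p(0),-p(1))\in\lambda\partial l(e)+N_C(e)+(\lambda_0/\rho+\eta')B,\tag{24}$$

$$p\cdot\big(f_i(t,z^1)-f_{\iota^1}(t,z^1)\big)\le|p_Y|L+\alpha\quad\text{for all }i.\tag{25}$$

Here $\|\alpha\|_1\le\eta'$, the function $z=(y,w)$ is within $\eta'$ of $z^1$, and $e\in C$ is within $\eta'$ of the endpoints of $x^1$. The $x$-component of the adjoint inclusion also gives

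$$|\dot p|\le L|p|+L_g|r|+\alpha.\tag{26}$$

**Step 4: Estimates.** Put $S=\lambda+\|p\|_\infty+\|r\|_1$. Integrating by parts and using (17) and (26), we find

$$\Big|\int p\cdot d\Big|\le K\rho^2S+O(\eta').$$

Split $b=b^+-b^-$ in (21) and use (17) again. This gives

$$\frac{\lambda_0}{2}+\sum_j\int|r_j|\,b_j^-\le K\rho^2S+O(\eta').\tag{27}$$

By (22), (27) and the costate equations, the norms of $\lambda_0,r_0,p_\theta,p_R,p_Y$ are at most $K'S+O(\eta')$, with $K'$ independent of $\eta'$. The normalization (1) for the continuation problem therefore keeps $S$ bounded away from zero as $\eta'\to0$.

Divide all multipliers by $S$, and choose $\eta'\le\eta$ so small that every resulting $O(\eta')$ term is at most $\eta$. Then $(\lambda,p,r)$ satisfies (1), and

$$Q\ge-\eta,\qquad\lambda_0/\rho+\|r_0\|_1+\|p_Y\|_\infty\le K\rho.$$

By (20), (23) and (24), conditions (2) and (3) hold with errors at most $K\rho$, at points within $K\rho$ of $\bar z$ and $\bar e$. From (25),

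$$p\cdot\big(f_i(t,\bar z)-\bar f\big)\le|p_Y|L+\alpha+2L|z^1-\bar z|+2\delta L\mathbf 1_{\{\iota^1\ne0\}}.$$

The right side has integral at most $K\rho$. By density of the $v_i(t)$, condition (7) holds with this error.

Where $\bar g_j<-\tau$ we have $b_j\le-\tau/2$. By (27), the integral of $|r_j|$ over that set is at most $K\rho^2/\tau\le K\rho$. Redefine $r_j$ to be zero there. This gives (6), does not decrease $Q$, and adds at most $K\rho$ to the error in (2), by F1.

Wherever the new $r_j$ is nonzero, we have $g_j(t,z^0)\ge-1$, and so $b_j=g_j(t,z^0)$. Write $\mathcal L_\kappa(\lambda,p,r)$ for the expression maximized in $\Phi_\tau(x^0,w^0;\kappa)$. We have shown that

$$\mathcal L_\kappa(\lambda,p,r)\ge-2\eta\qquad\text{for all }\kappa\le l(\bar e).\tag{28}$$

**Step 5: The lower bound.** Fix $\kappa\le l(\bar e)$ and put $\sigma=\sigma(x^0,w^0;\kappa)$. We construct a triple $(\tilde\lambda,\tilde p,\tilde r)$, with $\tilde\lambda\ge0$ and $\tilde r\le0$, which satisfies (6) and

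$$\tilde\lambda+\|\tilde p\|_\infty+\|\tilde r\|_1\le1,\qquad\int|\dot{\tilde p}|\le1,\qquad\mathcal L_\kappa(\tilde\lambda,\tilde p,\tilde r)\ge\sigma/2.$$

If $\sigma=0$, take the zero triple. Otherwise choose according to the term that attains the maximum in $\sigma$.

* For the cost term, take $(1,0,0)$.
* If $\sigma=|D(t_0)|$, take $(0,\tilde p,0)$, where $\tilde p$ is a continuous piecewise affine approximation of $\mathbf 1_{[0,t_0]}D(t_0)/\sigma$.
* If $\sigma=\|g_j(\cdot,z^0)^+\|_\infty$, let $-\tilde r_j$ be a probability density on $\{g_j(\cdot,z^0)>\sigma/2\}$, and let all other entries vanish.

Add $\rho(\tilde\lambda,\tilde p,\tilde r)$ to $(\lambda,p,r)$. By F1, the errors in (2), (3) and (7) remain at most $K\rho\le\tau/4$. The left side of (1) lies in $[\frac12,2]$, so normalization gives an element of $M_\tau$. Since $\mathcal L_\kappa$ is linear, (28) yields

$$\Phi_\tau(x^0,w^0;\kappa)\ge\rho\sigma/4-4\eta.$$

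Let $\eta\to0$ and take $c_1=\min\{c_0^2,c_0/4\}$. ∎

## VII. PROOF OF PROPOSITION 3.1

The proof combines penalization with Clarke's decoupling device [12]. Extend $f_i$, $g$ and $l$ by projection, as in Section VI. Then $g$ is bounded above by a constant. Choose $\delta_0>0$ so that $\bar\xi$ is optimal for the extended data on the ball $\Delta(\cdot,\bar\xi)\le\delta_0$.

Fix a small $\varepsilon>0$. In this section, $K$ denotes constants independent of $\varepsilon$ and of the penalty parameter $N$.

**Step 1: A point of positive violation.** With $E$ as in F2, put

$$\varphi(e)=\operatorname{dist}\big((e,l(\bar e)-\varepsilon^2),E\big),$$

$$J(\xi)=\max\Big\{\varphi(x(0),x(1)),\ \max_j\operatorname*{ess\,sup}_tg_j(t,x,w)\Big\}.$$

On the ball, $J$ is continuous and positive, and $J(\bar\xi)\le\varepsilon^2$. By F3, some $\xi^1=(x^1(0),w^1,\iota^1)$ minimizes $J+\varepsilon\Delta(\cdot,\xi^1)$ on the ball, with

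$$\Delta(\xi^1,\bar\xi)\le\varepsilon,\qquad0<J_1:=J(\xi^1)\le\varepsilon^2.$$

**Step 2: Penalization.** Take as variables $x(0)$, $s\in[0,1]$, $R\ge0$, and measurable $y,w,\iota$ with $w(t)\in W(t)$ and $L(|y|+|w-\bar w|)\in L^1$. Define

$$x(t)=x(0)+\int_0^tf_\iota(\cdot,y,w),\qquad A=|x(0)-x^1(0)|+R+\int_{\{\iota\ne\iota^1\}}L,$$

$$
\begin{aligned}
I_N={}&s+2\varepsilon A+N\big((\varphi(x(0),x(1))-s)^+\big)^2+N^2\int L|y-x|^2\\
&+N\int\Big[\,|(g(t,y,w)-s)^+|^2+\big((|w-w^1|-R)^+\big)^2\Big].
\end{aligned}
$$

Use the complete metric

$$|x(0)-x'(0)|+|s-s'|+|R-R'|+\int L\big(|y-y'|+|w-w'|+\mathbf 1_{\{\iota\ne\iota'\}}\big).$$

By Fatou's lemma, $I_N$ is lower semicontinuous. It equals $J_1$ at $\xi^1$ with $y=x^1$, $s=J_1$ and $R=0$. Apply F3 with $\gamma=1/N$, and mark the resulting point by the subscript $N$. At this point $I_N\le J_1$, so $A_N\le\varepsilon/2$.

**Step 3: Convergence.** Along a subsequence, $x_N\to x_\infty$ uniformly and $(s_N,R_N,A_N)\to(s_\infty,R_\infty,A_\infty)$. We may also assume that

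$$q_N:=|y_N-x_N|+|(g(t,y_N,w_N)-s_N)^+|+(|w_N-w^1|-R_N)^+\to0\quad\text{a.e.}$$

For a.e. $t$, the sequence $w_N(t)$ is bounded, and its cluster points belong to

$$\{w\in W(t):\ |w-w^1(t)|\le R_\infty,\ g(t,x_\infty(t),w)\le s_\infty\}.$$

This multifunction therefore has a measurable selection $w_\infty$.

Fix a small $\gamma>0$. Let $\tilde w_N$ equal $w_N$ where $q_N\le\gamma$, and $w_\infty$ elsewhere. Let $\tilde x_N$ be the trajectory of $(S)$ generated by $\tilde\xi_N=(x_N(0),\tilde w_N,\iota_N)$. Gronwall's inequality gives

$$\|\tilde x_N-x_N\|_\infty\le K\int L|y_N-x_N|+K\int_{\{q_N>\gamma\}}L\ \to\ 0.$$

Consequently

$$\limsup J(\tilde\xi_N)\le s_\infty+K\gamma,\qquad\limsup\Delta(\tilde\xi_N,\xi^1)\le A_\infty+\gamma.$$

In particular, $\tilde\xi_N$ eventually lies in the ball of Step 1. Use the minimality of $\xi^1$ and let $\gamma\to0$ to obtain

$$s_\infty+2\varepsilon A_\infty\le J_1\le s_\infty+\varepsilon A_\infty.$$

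Thus $A_\infty=0$ and $s_\infty=J_1\in(0,1)$. The same estimates give $x_\infty=x^1$.

**Step 4: Stationarity.** Fix a large $N$ and omit the subscript. Then $0<s<1$ and $\|x-\bar x\|_\infty\le K\varepsilon$.

Let $(e,c)$ be a nearest point of $E$ to $(x(0),x(1),l(\bar e)-\varepsilon^2)$, so that $|e-\bar e|\le K\varepsilon$. In $\varphi$, replace the distance to $E$ by the distance to $(e,c)$. This cannot decrease $I_N$ and leaves its value at our point unchanged, so the minimality given by F3 persists.

The endpoint penalty is now $C^1$ near our point. Its gradient with respect to the endpoints is $\nu=(\nu_0,\nu_1)$, where for some $\lambda$

$$(\nu,-\lambda)\in N_E(e,c),\qquad|(\nu,\lambda)|=2N\big(\varphi(x(0),x(1))-s\big)^+.$$

Define

$$r=-2N(g(t,y,w)-s)^+,\qquad\mu=2N(|w-w^1|-R)^+,$$

$$\dot p=2N^2L(x-y),\qquad p(1)=-\nu_1.$$

Varying $s$, increasing $R$, and varying $x(0)$ give, respectively,

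$$\big|\,|(\nu,\lambda)|+\|r\|_1-1\big|\le\frac1N,\qquad\|\mu\|_1\le2\varepsilon+\frac1N,\qquad|p(0)-\nu_0|\le2\varepsilon+\frac1N.\tag{29}$$

If $\dot x$ changes by $h$ with $x(0)$ fixed, the terms containing $x$ change to first order by $-\int p\cdot h$. Needle variations therefore show that, for a.e. $t$, the point $(y(t),w(t),\iota(t))$ minimizes

$$
\begin{aligned}
&-p\cdot f_i(t,y',w')+N|(g(t,y',w')-s)^+|^2+N\big((|w'-w^1|-R)^+\big)^2+N^2L|y'-x|^2\\
&\qquad+2\varepsilon L\mathbf 1_{\{i\ne\iota^1\}}+\frac LN\big(|y'-y|+|w'-w|+\mathbf 1_{\{i\ne\iota\}}\big)
\end{aligned}\tag{30}
$$

over $y'\in\mathbb R^n$, $w'\in W(t)$ and all labels $i$.

At $(y(t),w(t))$, the second term differs from $-r(t)\cdot g$ by a function with strict derivative zero. Hence F1 gives

$$(\dot p,0)\in\partial(-H)(t,y,w,p,r)+\{0\}\times N_{W(t)}(w)+\big(\mu+2L/N+2L|p|\mathbf 1_{\{\iota\ne0\}}\big)B.\tag{31}$$

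Minimality in $y'$ alone gives

$$|\dot p|\le L|p|+L_g|r|+L/N.\tag{32}$$

By (29), (32) and Gronwall's inequality, $\|p\|_\infty\le K$. For small $\varepsilon$ and large $N$, (29) also gives $\lambda+\|p\|_\infty+\|r\|_1\ge1/3$. By F2, condition (3) holds with error $K\varepsilon$.

**Step 5: Localization.** Since $g$ is bounded above, $|r|\le KN$. Thus (32) gives

$$|y-x|=\frac{|\dot p|}{2N^2L}\le\frac KN.$$

Also $\int_{\{\iota\ne0\}}L\le2\varepsilon$, so the error in (31) has integral at most $K\varepsilon$ for large $N$.

Let $Z=\{t:|w-w^1|>\sqrt\varepsilon\}$. Outside $Z$, the point $(y,w)$ is within $K\sqrt\varepsilon$ of $\bar z$. On $Z$ we have $\mu\ge N\sqrt\varepsilon$, because $R\le\varepsilon/2$. Hence the measure of $Z$ tends to zero as $N\to\infty$, and

$$\int_Z|r|\le\frac K{\sqrt\varepsilon}\int_Z\mu\le K\sqrt\varepsilon.$$

For large $N$, it follows from (32) that

$$\int_Z\big(|\dot p|+L|p|+L_g|r|\big)\le K\sqrt\varepsilon.$$

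By F1, inclusion (2) holds on $Z$ at the point $\bar z(t)$, with this integrand as its error. Use $z=\bar z$ on $Z$ and $z=(y,w)$ elsewhere.

Finally, outside $Z\cup\{\iota\ne0\}$, varying only the label in (30) gives

$$p\cdot\big(f_i(t,\bar z)-f_0(t,\bar z)\big)\le KL\sqrt\varepsilon.$$

On $Z\cup\{\iota\ne0\}$ the left side is at most $2L|p|$. Thus (2), (3) and (5) hold with tolerance $K\sqrt\varepsilon$. Normalize the multipliers and take $\varepsilon$ sufficiently small. ∎
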